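\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Nb}{\mathcal N_n}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Learning the skewness of two-piece random effects with unknown shape under normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the mode and the skewness of a two-piece random effects distribution. The symmetric base density is unknown, and the effects are observed with normal errors of known common variance $\tau^2$. We work locally around a skewed distribution whose base is bounded and has a continuous negative derivative on the positive half-line. When this derivative has a regularly varying tail, with a positive tail index for the base, we obtain the exact local asymptotic minimax risk. It is given by the Fisher information of the effects outside a central interval, which reaches $(2/\pi)\tau\sqrt{\log n}$ from the mode on the short side. In particular, the optimal asymptotic variance for the skewness parameter $\gamma$ is $(1-\gamma^2)/N_n$, where $N_n$ is the expected number of effects outside this interval. For tails of the type $\exp(-|x|^\alpha)$ there is a transition at the normal distribution. The minimax rate is $n^{-1/2}$ times an explicit subpolynomial factor if $\alpha<2$, is polynomial but strictly slower if $\alpha=2$, and is slower than every power of $n$ if $\alpha>2$. In none of these cases is the root-$n$ rate attainable.
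\end{abstract}

\tableofcontents

\section{Introduction}

We determine how much can be learned about the skewness of a two-piece distribution when its shape is unknown and it is observed through normal errors. This is the hierarchical model used for meta-analysis by Lee and Thompson (2008) and Rubio and Steel (2015, Section 4.3), with two changes: the error variance $\tau^2$ is common to all observations, and no parametric form is assumed for the symmetric base density. For direct observations, the scores for the mode $\mu$ and the skewness parameter $\gamma$ are orthogonal to every change in the base, so that skewness can be studied separately from kurtosis. We show that normal errors destroy this separation, and that the weight of the tails then decides the rate at which skewness can be learned.

Our main result concerns $\gamma\neq0$ and a differentiable, strictly unimodal base with polynomial tails, such as the Student-$t$. The exact local minimax risk is then the one obtained by discarding all effects in a level set of their density, and observing the others without error. This level set extends a distance
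\begin{equation}\label{dn}
d_n=\frac{2}{\pi}\,\tau\sqrt{\log n}
\end{equation}
from the mode on the short side. Thus ``main-body'' skewness has to be estimated from the tails. We construct estimators that come arbitrarily close to this risk without knowing the tail index. For tails of the type $\exp(-|x|^\alpha)$, the same distance gives the leading term in the logarithm of the loss of accuracy when $\alpha<2$. For $\alpha\ge2$ we find the logarithm of the minimax rate up to constant factors.

Two-piece distributions were developed by Fern\'andez and Steel (1998) and Mudholkar and Hutson (2000), among others. Their parameter orthogonality was studied by Jones and Anaya-Izquierdo (2011) and extended to transformations of scale by Jones (2014). It is analogous to the property behind adaptive estimation of a centre of symmetry (Stone, 1975), and it contrasts with the singular information found in some skew-symmetric families (Hallin and Ley, 2012). Rubio and Steel (2015) add a shape parameter in each direction and compare parametric random effects distributions through Bayes factors. At the other extreme, a latent density that is only assumed to have finitely many derivatives can be recovered under normal errors at no better than a logarithmic rate (Carroll and Hall, 1988; Fan, 1991). Nonstandard rates for finite-dimensional parameters in convolution models were obtained by Taupin (2001) for errors-in-variables regression, by Goldenshluger and Tsybakov (2004) for an endpoint, and by Butucea and Matias (2005) for the noise level. Parameters that are identified only through the tails are familiar in econometrics (Chamberlain, 1986; Khan and Tamer, 2010). We know of no earlier rate or efficiency bound for the present model. The constant in (\ref{dn}) comes from the logarithmic integral of prediction theory, and our least favourable densities use the classical Wiener--Hopf formula for the best linear predictor (see Dym and McKean, 1976). For light tails we use moment matching, as in Cai and Low (2011) and Wu and Yang (2020).

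Section \ref{Model} describes the model and an identity on which all our arguments rest. Section \ref{Inference} introduces the estimators, states the minimax results and draws some consequences for Bayesian inference. Section \ref{Examples} applies them to the base densities in common use. All theorems are proved in the Appendix.

\section{Two-Piece Random Effects}\label{Model}

Let $\mathcal F$ be the set of symmetric densities on $\mathbb R$ that are non-increasing on $(0,\infty)$. For $\theta=(\mu,\gamma)\in\mathbb R\times(-1,1)$, put $a=1-\gamma$, $b=1+\gamma$ and $\lambda=b/a$. The two-piece density with base $f\in\mathcal F$ is
\[
g_{\theta,f}(x)=f\{r_\theta(x)\},\qquad r_\theta(x)=\frac{\mu-x}{b}\,1(x<\mu)+\frac{x-\mu}{a}\,1(x\ge\mu).
\]
The scale is absorbed in $f$, and the skewness measure of Arnold and Groeneveld (1995) equals $-\gamma$. We observe
\[
Y_j=X_j+\tau Z_j,\qquad X_j\sim g_{\theta,f},\qquad Z_j\sim N(0,1),\qquad j=1,\dots,n,
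\]
where all the $X_j$ and $Z_j$ are independent and $\tau$ is known. From now on we choose units so that $\tau=1$. We write $\phi_s$ for the $N(0,s^2)$ density, $\phi=\phi_1$, and $P_{\theta,f}$ for the law of $Y_j$, whose density is $p_{\theta,f}=\phi*g_{\theta,f}$. The empirical distribution is $\Pn$, and $Ph$ stands for $\int h\,dP$. For a signed measure $v$, $\|v\|$ is its total variation and $\widehat v(t)=\int e^{itx}v(dx)$. Measures are identified with their densities.

\subsection{Information in Direct Observations}

Let $\kappa(x)$ equal $1/a$ for $x\ge\mu$ and $-1/b$ for $x<\mu$. If $X$ is observed and $f$ is differentiable, the score for $\theta$ is
\begin{equation}\label{score}
\kappa(X)\,\frac{f'(r)}{f(r)}\,(-1,r)^\top,\qquad r=r_\theta(X).
\end{equation}
The variable $r$ has density $2f$ on $(0,\infty)$. It is independent of $\kappa(X)$, which has mean zero and variance $1/(1-\gamma^2)$. Scores for $f$ are functions of $r$, and so they are orthogonal to (\ref{score}). The part of the Fisher information carried by the effects with $r>t$ is
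\begin{equation}\label{Jt}
J(t)=\frac{2}{1-\gamma^2}\int_t^\infty\begin{pmatrix}1&-r\\-r&r^2\end{pmatrix}\frac{f'(r)^2}{f(r)}\,dr.
\end{equation}

\subsection{A Reflection Identity}

Define $R_\lambda v(x)=v(-x/\lambda)$. Then $\|R_\lambda v\|=\lambda\|v\|$ and $\widehat{R_\lambda v}(t)=\lambda\widehat v(-\lambda t)$. This operator maps the right half of a centred two-piece density to its left half. Consequently,
\begin{equation}\label{v}
v_{\theta,f}=(1-R_\lambda)\,g_{\theta,f}(\mu+\cdot)\quad\text{vanishes on }(-\infty,0).
\end{equation}
Suppose that $\gamma\le0$, so that $\lambda\le1$. Given a bounded function $q$, let
\begin{equation}\label{h}
h_\theta(y)=q(y-\mu)-\lambda\,\E\,q\bigl\{-\lambda(y-\mu)+\sqrt{1-\lambda^2}\,Z\bigr\},\qquad Z\sim N(0,1).
\end{equation}
The second term reflects and shrinks an observation, and then restores its error variance to one. Hence, if $X$ has any density $g$,
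\begin{equation}\label{Eh}
\E\,h_\theta(Y)=\int(\phi*q)\;(1-R_\lambda)\,g(\mu+\cdot).
\end{equation}
In particular, $P_{\theta,f}h_\theta=\int q\,(\phi*v_{\theta,f})$. Without errors, (\ref{v}) would make this zero for all $f$ whenever $q$ vanishes on $(0,\infty)$. With errors, $v_{\theta,f}$ leaks into the negative half-line, and the question is how far to the left the unknown part of this leakage matters.

\section{Inference with an Unknown Base Density}\label{Inference}

Let $\Theta\subset\mathbb R\times(-1,1)$ be a compact rectangle. Throughout this section we fix $\theta_0=(\mu_0,\gamma_0)$ and $f_0\in\mathcal F$ such that
\begin{itemize}
\item[(A)] $\theta_0$ is interior to $\Theta$, $\gamma_0\ne0$, and $f_0$ is bounded and has a continuous, strictly negative derivative on $(0,\infty)$.
\end{itemize}
We consider two kinds of tail behaviour as $r\to\infty$:
\begin{itemize}
\item[(P)] $rf_0'(r)/f_0(r)\to-(\nu+1)$ for some $\nu>0$;
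\item[(E)] $-\log|f_0'(r)|\sim\Lambda(r)$, where $\Lambda(r)=(r/\sigma)^\alpha$ for some $\alpha,\sigma>0$.
\end{itemize}
Fix any sequence $\xi_n\to0$ with $\xi_n\ge1/\log n$. Risks are maximised over
\[
\Nb=\bigl\{(\theta,f)\in\Theta\times\mathcal F:\ |\theta-\theta_0|\le\xi_n,\ f\in C^1(0,\infty),\ |f'-f_0'|\le\xi_n|f_0'|\bigr\}.
\]
On this set we also have $|f-f_0|\le\xi_nf_0$. With $d_n$ as in (\ref{dn}), define
\[
t_n=\frac{d_n}{1-|\gamma_0|},\qquad S_n=2\int_{t_n}^\infty f_0(r)\,dr,\qquad N_n=nS_n.
\]
Thus $N_n$ is the expected number of effects outside the level set $\{r_{\theta_0}\le t_n\}$.

\subsection{Two estimators}

For distributions $P$ and $Q$ on $\mathbb R$, let
\[
\rho(P,Q)=\sup_{|t|\le\sqrt{\log n}}|\widehat P(t)-\widehat Q(t)|+\sup_{H}\bigl|\sqrt{P(H)}-\sqrt{Q(H)}\bigr|,
\]
where $H$ ranges over all half-lines. The \emph{minimum distance estimator} $(\tilde\theta,\tilde f)$ minimises $\rho(\Pn,P_{\theta,f})$ over $\Theta\times\mathcal F$ to within $1/n$. It can be chosen measurably from a countable dense subset.

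For the second estimator, fix $\eta>0$ and a smooth function $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1+\eta]$ and $1$ on $[1+2\eta,\infty)$. In (\ref{h}) take
\begin{equation}\label{q}
q(y)=\Psi(-y/d_n),\qquad \Psi(r)=\psi(r)\,(1/r,-1)^\top.
\end{equation}
If $\tilde\gamma<0$, the \emph{one-step estimator} is
\begin{equation}\label{onestep}
\hat\theta_\eta=\tilde\theta-\bigl(\Pn\dot h_{\tilde\theta}\bigr)^{-1}\bigl(\Pn h_{\tilde\theta}-P_{\tilde\theta,\tilde f}\,h_{\tilde\theta}\bigr),
\end{equation}
where $\dot h_\theta$ is the Jacobian with respect to $\theta$. If $\tilde\gamma>0$ we apply (\ref{onestep}) to the reflected data and fit, and reflect back. If $\tilde\gamma=0$ or the matrix is singular, we keep $\tilde\theta$. Neither estimator uses $\theta_0$, $f_0$ or the tail parameters.

The last term in (\ref{onestep}) corrects for leakage. The normal density at distance $d_n$ is of order $n^{-2/\pi^2}$, which is much larger than $n^{-1/2}$. The proof shows that, beyond this distance, the fitted model reproduces the leakage with a negligible error.

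\subsection{Polynomial tails}

For an estimator $\hat\theta$, write $U_n=\sqrt{N_n}\,\bigl((\hat\mu-\mu)/t_n,\ \hat\gamma-\gamma\bigr)^\top$. The following result gives the exact efficiency bound.

\begin{theorem}\label{Poly}
Assume (A) and (P), and let
\[
V=(1-\gamma_0^2)\begin{pmatrix}\dfrac{\nu+2}{\nu}&\dfrac{\nu+2}{\nu+1}\\[2ex]\dfrac{\nu+2}{\nu+1}&1\end{pmatrix}.
\]
\begin{enumerate}
\item[(i)] For the one-step estimator, $U_n$ converges in distribution to $N(0,V_\eta)$ under every sequence $(\theta_n,f_n)\in\Nb$. The matrix $V_\eta$ does not depend on the sequence, and $V_\eta\to V$ as $\eta\to0$.
\item[(ii)] Let $L:\mathbb R^2\to[0,\infty)$ be bounded and continuous, with convex sublevel sets that are symmetric about the origin. Then, with the infimum taken over all estimators,
\[
\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{(\theta,f)\in\Nb}\E_{\theta,f}L(U_n)=\E L(U),\qquad U\sim N(0,V).
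\]
\end{enumerate}
\end{theorem}

The matrix $V$ is the limit of $\{nJ(t_n)\}^{-1}$, with $J$ as in (\ref{Jt}), after the normalisation used in $U_n$. The bound for the skewness parameter is $(1-\gamma_0^2)/N_n$. This is the variance we would have if we knew the mode and counted how many of $N_n$ effects fall on each side of it.

\subsection{Tails of exponential type}

Let $\varepsilon_n^*$ be the infimum of those $\varepsilon$ for which some estimator satisfies $|\hat\gamma-\gamma|\le\varepsilon$ with probability at least $3/4$ throughout $\Nb$. The next result shows a transition at the normal distribution.

\begin{theorem}\label{Expo}
Assume (A) and (E).
\begin{enumerate}
\item[(i)] If $\alpha<2$, then $\varepsilon_n^*=n^{-1/2}\exp\bigl[\{\tfrac12+o(1)\}\Lambda(t_n)\bigr]$.
\item[(ii)] If $\alpha=2$, there are constants $0<c_1\le c_2<1/2$ such that $n^{-c_2}\le\varepsilon_n^*\le n^{-c_1}$ for large $n$.
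\item[(iii)] If $\alpha>2$, there are constants $0<c_1\le c_2<\infty$ such that, for large $n$,
\[
\exp\Bigl(-c_2\frac{\log n}{\log\log n}\Bigr)\le\varepsilon_n^*\le\exp\Bigl(-c_1\frac{\log n}{\log\log n}\Bigr).
\]
\end{enumerate}
The same statements hold for the mode. The minimum distance estimator attains all the upper bounds, with probability tending to one uniformly on $\Nb$.
\end{theorem}

Since $-\log S_n\sim\Lambda(t_n)$, part (i) agrees on the logarithmic scale with the loss factor $S_n^{-1/2}$ in Theorem \ref{Poly}.

\begin{remark}
Detecting skewness is easier than measuring it. Suppose that $f$ has six moments and is not uniform. By Khintchine's representation, $r_\theta(X)$ is distributed as the product of a standard uniform variable and an independent non-degenerate $M>0$. A direct calculation shows that the third cumulant of $Y$ is $-\gamma\operatorname{Cov}(M,M^2)+O(\gamma^3)$, and this covariance is positive. The sample third cumulant therefore has nontrivial power against values of $\gamma$ of order $n^{-1/2}$.
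\end{remark}

\subsection{Consequences for Bayesian inference}

The lower bounds apply to every prior. The upper bounds carry over to posteriors that estimate the density of the observations well.

\begin{corollary}\label{Bayes}
Assume (A).
\begin{enumerate}
\item[(i)] Under (P) or (E), there is a sequence $(\theta_n,f_n)\in\Nb$ with $\sqrt n\,|\gamma_n-\gamma_0|\to\infty$ and $\|P^n_{\theta_n,f_n}-P^n_{\theta_0,f_0}\|\to0$. If a posterior for $\gamma$ contracts at rate $n^{-1/2}$ under $(\theta_0,f_0)$, then its equal-tailed credible intervals of any fixed level have coverage tending to zero along this sequence.
\item[(ii)] Under (E), suppose that a posterior on $\Theta\times\mathcal F$ contracts at $p_{\theta_0,f_0}$ in Hellinger distance at rate $n^{-1/2}(\log n)^A$, for some $A$. Then it contracts at $\theta_0$ at the rate given by the upper bound in Theorem \ref{Expo}.
\end{enumerate}
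\end{corollary}

\section{Applications}\label{Examples}

We now specialise the results to some of the base densities considered by Rubio and Steel (2015). In each case the named density is $f_0$, the statistician does not know this, and $\gamma_0\ne0$.

\subsection{Student-$t$ and Stable Random Effects}

The Student-$t$ density with $\nu$ degrees of freedom and scale $\sigma$ satisfies (A) and (P). Restoring $\tau$, the optimal asymptotic variance for $\gamma$ is
\[
\frac{1-\gamma_0^2}{n}\cdot\frac{\sqrt\pi\,\Gamma(\nu/2)}{2\,\Gamma\{(\nu+1)/2\}\,\nu^{\nu/2-1}}\left\{\frac{2\tau\sqrt{\log n}}{\pi\sigma(1-|\gamma_0|)}\right\}^{\nu}.
\]
The rates are $n^{-1/2}(\log n)^{\nu/4}$ for the skewness and $n^{-1/2}(\log n)^{(\nu+2)/4}$ for the mode. The same rates hold for a symmetric stable base of index $\nu<2$. The variance grows like the $\nu$th power of the ratio between the error scale and the scale of the short side.

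\subsection{Sinh-Arcsinh and Related Random Effects}

The symmetric sinh-arcsinh density with shape parameter $\delta$ (Jones and Pewsey, 2009) satisfies (A) and (E) with $\alpha=2\delta$. This is the family that Rubio and Steel (2015) use for their meta-analysis, and it contains all three cases of Theorem \ref{Expo}. The rate is $n^{-1/2+o(1)}$ when $\delta<1$. It lies between two strictly slower powers of $n$ at the two-piece normal distribution, $\delta=1$. It is slower than every power of $n$ when $\delta>1$. The exponential power family shows the same transition at exponent $2$, while the symmetric hyperbolic base falls under part (i) with $\alpha=1$.

\section{Concluding Remarks}

For the skewed random effects distributions considered here, the information about skewness that survives both normal errors and ignorance of the base comes from the tails. A parametric analysis that reports root-$n$ precision for $\gamma$ owes that order of precision to the assumed form of the base. These are asymptotic statements, and $d_n$ grows slowly: it is about $1.3\tau$ for $n=70$ and $2.4\tau$ for $n=10^6$.

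The lower bounds remain valid if the error variances are known, unequal and at least $\tau^2$, since such data can be generated by adding noise. They also hold in any larger model, such as a double two-piece model with an unknown shape in each direction. Our upper bounds do not cover these extensions.

We have not found the exponent in Theorem \ref{Expo}(ii) or the constant in part (iii), nor a prior whose posterior attains the constant in Theorem \ref{Poly}. Finally, the distance (\ref{dn}) can be written as
\[
d_n=\frac1\pi\int_{\mathbb R}\min\bigl\{-\log|\widehat{\phi_\tau}(t)|,\ \tfrac12\log n\bigr\}\,\frac{dt}{t^2}.
\]
This suggests a corresponding formula for other error distributions, which we have not proved.

\section*{Appendix}

By translation and reflection we assume that $\mu_0=0$ and $\gamma_0<0$. We put $T=\sqrt{\log n}$ and $d=d_n=2T/\pi$, so that $t_n=d/b_0$. A subscript $0$ refers to $(\theta_0,f_0)$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the element of $\Nb$, and constants that multiply $\eta$ do not depend on $\eta$. All bounds are for large $n$. We call the tails \emph{heavy} if (P) holds, or if (E) holds with $\alpha<2$. In that case $f_0(r)$, $|f_0'(r)|$ and $p_0(\pm r)$ are all of the form $e^{-o(r^2)}$.

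We use two facts about the upper half-plane (Garnett, 1981, Chapters I and II). First, the log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Second, by the Paley--Wiener theorem, $u\in L^2$ vanishes on $(-\infty,0)$ if and only if $\widehat u$ belongs to the Hardy space $H^2$. In that case $\widehat u(\cdot+is)$ is the Fourier transform of $e^{-sx}u(x)$.

\subsection*{Some auxiliary results}

Let $\omega(t)=\min(t^2,T^2)/2$. Its Poisson integral is $\omega(t,s)=\pi^{-1}\int s\,\omega(t+x)/(x^2+s^2)\,dx$ for $s>0$, and we set $\omega(t,0)=\omega(t)$.

\begin{lemma}\label{Poisson}
For all $t\in\mathbb R$ and $s\ge0$,
\[
sd-s^2/2\le\omega(t,s)\le\min(sd+t^2/2,\ T^2/2).
\]
\end{lemma}

\begin{proof}
We have $\pi^{-1}\int\omega(x)x^{-2}dx=d$. Hence
\[
0\le sd-\omega(0,s)=\frac{s^3}{\pi}\int\frac{\omega(x)}{x^2(x^2+s^2)}\,dx\le\frac{s^2}{2}.
\]
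Both $T^2/2-\omega$ and the Poisson kernel are symmetric and unimodal, so their convolution is largest at zero. Thus $\omega(t,s)\ge\omega(0,s)$. Since $\omega(x)-x^2/2$ is concave, $\{\omega(x+t)+\omega(x-t)\}/2\le\omega(x)+t^2/2$. Integration against the kernel gives $\omega(t,s)\le\omega(0,s)+t^2/2$. The bound $T^2/2$ is immediate.
\end{proof}

The next two lemmas show that $d$ is a sharp threshold. A measure on $[0,\infty)$ that is barely visible in the data has a negligible effect to the left of $-d$. On the other hand, anything to the right of $-d$ can be imitated from the positive half-line.

\begin{lemma}\label{Outside}
Let $w$ be a finite signed measure on $[0,\infty)$ with $|\widehat w(t)|\le B\min\{1,e^{(t^2-T^2)/2}\}$ for all real $t$. If $T\ge1$, then for all real $x$,
\[
|\phi*w(-x)|\le BT\exp\bigl\{-T^2/2-(x-d)_+^2/2\bigr\}.
\]
\end{lemma}

\begin{proof}
The function $\widehat w$ is bounded and analytic in the upper half-plane, so $|\widehat w(t+is)|\le Be^{\omega(t,s)-T^2/2}$. Moving the Fourier inversion integral to the line with imaginary part $s\ge0$, we get
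\[
|\phi*w(-x)|\le\frac{B}{2\pi}\,e^{-T^2/2+s^2/2-sx}\int e^{\omega(t,s)-t^2/2}\,dt.
\]
By Lemma \ref{Poisson}, the range $|t|\le T$ contributes at most $2Te^{sd}$ to the integral, and the remainder at most $2/T$. Take $s=(x-d)_+$.
\end{proof}

\begin{lemma}\label{Inside}
Fix $\eta\in(0,1)$ and $M>0$. There are $c,C>0$ such that the following holds for large $T$. For every finite signed measure $v$ on $[-(1-\eta)d,MT]$, there is a $C^1$ function $u$, supported in $[1,CT]$, with
\[
\|u\|_\infty+\|u'\|_\infty\le e^{(1/2-c)T^2}\|v\|,\qquad\|\phi*(v-u)\|_\infty\le e^{-cT^2}\|v\|.
\]
\end{lemma}

\begin{proof}
Assume $\|v\|=1$, and put $c_0=\eta^2/(2\pi^2)$ and $\epsilon=e^{-c_0T^2/4}$. Rescale a fixed smooth, compactly supported probability density to obtain a density $j$ on $[-\epsilon,\epsilon]$. Let $v_1=j*v$, so that $\|v_1\|_2\le C\epsilon^{-1/2}$.

Let $G$ be the analytic function with $|G(t+is)|=e^{-\omega(t,s)}$ that is positive on the imaginary axis. Both $G$ and $1/G$ are bounded in the upper half-plane. Define the real function $k$ by $\widehat k=G\widehat v_1$, and split it into its restrictions $k_-$ to $(-\infty,2)$ and $k_+$ to $[2,\infty)$. Take $s=\eta d-3\ge\eta T/\pi$. Since $v_1$ vanishes to the left of $-(1-\eta)d-1$, Plancherel's theorem and Lemma \ref{Poisson} give
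\[
\|k_-\|_2\le\|e^{-s(x-2)}k\|_2\le e^{-sd+s^2/2}\|e^{-s(x-2)}v_1\|_2\le e^{-s^2/2}\|v_1\|_2\le e^{-c_0T^2}\|v_1\|_2.
\]
Define $u_1$ by $\widehat u_1=\widehat k_+/G$. By the Paley--Wiener theorem it vanishes on $(-\infty,2)$. The difference $w=v_1-u_1$ satisfies $|\widehat w|=e^{\omega}|\widehat k_-|$. It follows, using Cauchy--Schwarz for the second bound, that for $1/2\le\varsigma^2\le1$,
\begin{equation}\label{u1}
\|u_1\|_2\le2e^{(1/2-c_0)T^2}\|v_1\|_2,\qquad\|\phi_\varsigma*w\|_\infty\le C\sqrt T\,e^{(1-\varsigma^2)T^2/2-c_0T^2}\|v_1\|_2.
\end{equation}

Next we truncate $u_1$. Choose a constant $\beta\ge1$ such that $\varsigma^2=\beta^2/(1+\beta^2)$ satisfies $1-\varsigma^2\le c_0/2$. Let $x_1=MT+1+2\beta T$ and $\Phi_1(x)=\int_{-\infty}^{x_1}\phi_\beta(z-x)\,dz$. As a function of $x$, the product $\phi(y-x)\phi_\beta(z-x)$ equals $\phi_{\sqrt{1+\beta^2}}(y-z)$ times a translate of $\phi_\varsigma$. Therefore
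\[
\|\phi*(\Phi_1w)\|_\infty\le\|\phi_\varsigma*w\|_\infty\le e^{-c_0T^2/2}.
\]
Let $u_2$ be the restriction of $\Phi_1u_1$ to $x\le x_1+2\beta T$. Beyond this point $\Phi_1\le e^{-2T^2}$, while $1-\Phi_1\le e^{-2T^2}$ on the support of $v_1$. Hence $\|v_1-u_2-\Phi_1w\|_2\le e^{-T^2}$.

Finally, let $u=j*u_2$. By (\ref{u1}),
\[
\|u\|_\infty+\|u'\|_\infty\le C\epsilon^{-3/2}\|u_1\|_2\le Ce^{(1-c_0)T^2/2}.
\]
Also, $\phi*(v-u)=\phi*(v-j*j*v)+j*\phi*(v_1-u_2)$, and both terms are bounded by $C\epsilon$.
\end{proof}

The upper bounds follow from a deterministic stability result.

\begin{lemma}\label{Stability}
Assume (A). Fix $A>0$ and let $\delta_n=n^{-1/2}(\log n)^A$. Suppose that $(\theta,f)\in\Nb$ and $(\tilde\theta,\tilde f)\in\Theta\times\mathcal F$ satisfy $\rho(P_{\theta,f},P_{\tilde\theta,\tilde f})\le\delta_n$. The following bounds hold uniformly over such pairs.
\begin{enumerate}
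\item[(a)] If the tails are heavy, then $|\tilde\theta-\theta|\le n^{-1/2+o(1)}$, and $w=v_{\theta,f}-v_{\tilde\theta,\tilde f}$ satisfies
\begin{equation}\label{leak}
|\phi*w(-x)|\le n^{-1/2+o(1)}e^{-(x-d)_+^2/2}\quad\text{for all }x.
\end{equation}
\item[(b)] Under (E), $|\tilde\theta-\theta|$ satisfies the upper bounds in Theorem \ref{Expo}.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g,P,v$ for the objects associated with $(\theta,f)$, and $\tilde g,\tilde P,\tilde v$ for those associated with $(\tilde\theta,\tilde f)$. Let $F$ and $\tilde F$ be the distribution functions of $P$ and $\tilde P$. By the definition of $\rho$,
\begin{equation}\label{FF}
|F-\tilde F|\le\delta_n\bigl\{2\sqrt{\min(F,1-F)}+\delta_n\bigr\}.
\end{equation}
Let $\varepsilon=|\tilde\theta-\theta|$. In bounding $\varepsilon$ we may assume that $\varepsilon>0$. We may also reflect both models so that $\tilde\lambda\le1$, because the sign of $\gamma$ plays no role in showing that $\varepsilon\to0$. Once that is known, $\tilde\gamma<0$ and no reflection is needed.

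Put $D=(1-R_{\tilde\lambda})g(\tilde\mu+\cdot)$. This equals $v$ when $\tilde\theta=\theta$. Since $\int(1+|x|)|g'(x)|dx\le C$, we have $\|D-v\|\le C\varepsilon$. There is a constant $x_0>0$ such that, for $y\le-x_0$,
\[
D(y)=f(r_1)-f(r_2),\qquad r_1=\frac{\mu-\tilde\mu-y}{b}>0,\qquad r_2=\frac{\tilde\mu-\mu-y/\tilde\lambda}{a}>0.
\]
Here
\[
r_2-r_1=(\tilde\mu-\mu)(1/a+1/b)+(1-\lambda/\tilde\lambda)\,y/b=\varepsilon\,l(y),
\]
where $l$ is an affine function whose coefficient vector has norm between $c$ and $C$. By the mean value theorem, $lD=\varepsilon l^2|f'(r^*)|\ge0$ for some $r^*$ between $r_1$ and $r_2$. For large $x$, let $m(x)$ be the minimum of $|f_0'|$ between $r_1$ and $r_2$ as $y$ ranges over $[-x-1,-x]$. All these arguments lie in $[cx,Cx]$. As $\int_{-x-1}^{-x}l^2\ge cx^{-2}$, every continuous $W\ge0$ satisfies
\begin{equation}\label{signal}
\int_{-\infty}^{-x_0}lWD\ \ge\ c\,\varepsilon\,x^{-2}m(x)\min_{[-x-1,-x]}W.
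\end{equation}

\emph{Part (a).} Take $d\le x\le3T$, so that $m(x)=n^{-o(1)}$, and let $W=\phi_{\sqrt2}(\cdot+x)$. Then $lW=\phi*q$ for $q(y)=\{l(-x)+2l'\cdot(y+x)\}\phi(y+x)$, where $l'$ is the slope of $l$. Let $h=h_{\tilde\theta}$ be given by (\ref{h}) with this $q$. On $[-x_0,\infty)$ we have $|lW|\le Ce^{-x^2/5}$, so this range contributes at most $C\varepsilon e^{-x^2/5}$ to $\int lW(D-v)$. From (\ref{v}), (\ref{Eh}) and (\ref{signal}),
\begin{equation}\label{main}
c\,\varepsilon\,x^{-2}m(x)\le\int lW(D-v)=(P-\tilde P)h-\int q\,(\phi*w).
\end{equation}
Choose $x=3T$. The last integral equals $\int lWw$, which is $O(1/n)$ because $w$ vanishes on $(-\infty,0)$. Integration by parts gives $|(P-\tilde P)h|\le C\delta_n\|h'\|_1\le CT\delta_n$. Hence $\varepsilon\le n^{-1/2+o(1)}$.

Now $w=(D-\tilde v)-(D-v)$, where $D-\tilde v=(1-R_{\tilde\lambda})(g-\tilde g)(\tilde\mu+\cdot)$. Thus $|\widehat w(t)|\le2\delta_ne^{t^2/2}+C\varepsilon$ for $|t|\le T$, and $|\widehat w|\le C$ everywhere. Lemma \ref{Outside}, with $B=n^{o(1)}$, gives (\ref{leak}).

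\emph{Part (b) for $\alpha<2$.} Use (\ref{main}) again, with $x=(1+\eta)d$ and $\eta$ small. The integral of $|q|$ to the right of $-(1+\eta/2)d$ is at most $n^{-c}$. By (\ref{leak}), the last integral in (\ref{main}) is then $O(n^{-1/2-c})$. Apart from a part with $L^1$ norm at most $n^{-c}$, the derivative $h'$ is carried by the points within $\eta T$ of $\tilde\mu-x$ or $\tilde\mu+x/\tilde\lambda$. At these points $\min(F,1-F)\le e^{-(1-C\eta)\Lambda(t_n)}$, since $\Pr(|Z|>\eta T)\le n^{-c}$ and $\Lambda(t_n)=o(\log n)$. Also, $m(x)\ge e^{-(1+C\eta)\Lambda(t_n)}$. With (\ref{FF}), these bounds give
\[
\varepsilon\le CT^3\delta_n\,e^{(1/2+C\eta)\Lambda(t_n)}.
\]
Powers of $\log n$ are $e^{o\{\Lambda(t_n)\}}$ and $\eta$ is arbitrary, so the required bound follows.

\emph{Part (b) for $\alpha\ge2$.} In this case $P(|Y|>y)\le Ce^{-cy^2}$. By (\ref{FF}), $\tilde P$ has mass at most $C\delta_n^2$ outside $[-CT,CT]$. The same is true of $\tilde g$, since the error is symmetric. Truncating and renormalising $\tilde f$, we may therefore assume that $\tilde g$ is supported in $[-CT,CT]$ and that $|F-\tilde F|\le C\delta_n$.

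Let $X\sim g$ and $\tilde X\sim\tilde g$. The Hermite polynomials satisfy $\E\operatorname{He}_k(x+Z)=x^k$, $\operatorname{He}_k'=k\operatorname{He}_{k-1}$ and $|\operatorname{He}_k(y)|\le(|y|+\sqrt k)^k$. For $1\le k\le T^2$ this gives
\[
|\E(X-\tilde\mu)^k-\E(\tilde X-\tilde\mu)^k|\le C\delta_n^{1/2}\int|\operatorname{He}_k'(y-\tilde\mu)|\,|F-\tilde F|^{1/2}(y)\,dy\le\delta_n^{1/2}(CT)^k.
\]
Let $K=\lfloor\beta\log n\rfloor$ if $\alpha=2$, and $K=\lfloor\beta\log n/\log\log n\rfloor$ if $\alpha>2$. Put $M=CK^{1/\alpha}$, with $C$ so large that $\E|X-\tilde\mu|^{2K+2}\le M^{2K+2}$. For a sufficiently small constant $\beta>0$, the moments of $(X-\tilde\mu)/M$ and $(\tilde X-\tilde\mu)/M$ up to order $2K+2$ differ by at most $4^{-K}/M$.

Take $W(y)=(1-y/M)^{2K}$. Expanding this polynomial, we find $|\int lW(D-\tilde v)|\le C$. On $[0,\infty)$ we have $|lW|\le CM\{1+(y/M)^{2K+2}\}$, so that $\int_0^\infty|lW|(|D|+|\tilde v|)\le CM$. On $[-x_0,0]$ we have $|lW|\le e^{o(K)}$. As $\tilde v$ vanishes on $(-\infty,0)$, the left side of (\ref{signal}) is at most $e^{o(K)}$. For $x=\beta_1M$, its right side is at least
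\[
c\,\varepsilon\,x^{-2}(1+\beta_1)^{2K}e^{-C\beta_1^\alpha K}.
\]
Since $\alpha>1$, this exceeds $\varepsilon e^{cK}$ when the constant $\beta_1$ is small. Hence $\varepsilon\le e^{-cK}$.
\end{proof}

The minimum distance estimator satisfies the hypothesis of Lemma \ref{Stability}, with $A=2$, with probability tending to one uniformly on $\Nb$. To see this, it suffices to show that $\rho(\Pn,P_{\theta,f})=O_P\{(\log n/n)^{1/2}\}$ uniformly. For the half-lines, this is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For the characteristic functions, note that $\E|Y|^c\le C$ for some $c>0$. We can thus truncate $Y$ at $n^{2/c}$ and apply Hoeffding's inequality on a grid of polynomial size.

\subsection*{A family of alternatives}

All lower bounds use the following construction. Let $\varepsilon=|\theta-\theta_0|\le\xi_n$ and $\Delta=g_{\theta,f_0}-g_0$, so that $\|\Delta\|\le C\varepsilon$. Here $a$ and $\lambda$ refer to $\theta$, and $\lambda$ is bounded away from one because $\gamma_0\neq0$. For an interval $\I$, set
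\[
v=\sum_{j\ge0}(-R_\lambda)^j\bigl[(\Delta1_{\I})(\mu+\cdot)\bigr].
\]
Then $\|v\|\le C\varepsilon$ and $(1+R_\lambda)v=(\Delta1_{\I})(\mu+\cdot)$. If $\I-\mu\subset[-z,z/\lambda]$, then $v$ is also supported in $[-z,z/\lambda]$.

Let $u$ be a $C^1$ function with compact support in $(0,\infty)$ such that
\begin{equation}\label{small}
\sup_{r>0}|u'(ar)/f_0'(r)|=o(\xi_n).
\end{equation}
Define $f(r)=\{f_0(r)-u(a|r|)\}/\zeta$, where $\zeta$ is the normalising constant. Then $f\in\mathcal F$ and
\begin{equation}\label{alt}
\zeta\,p_{\theta,f}=p_0+\phi*(\Delta1_{\I^c})+e,\qquad e=\bigl[\phi*(1+R_\lambda)(v-u)\bigr](\cdot-\mu).
\end{equation}
Put $\chi_1^2=\int_{\I^c}\Delta^2/g_0$ and $\chi_2^2=\int e^2/p_0$. By Cauchy--Schwarz,
\begin{equation}\label{zeta}
|\zeta-1|\le\chi_1\Bigl(\int_{\I^c}g_0\Bigr)^{1/2}+\chi_2.
\end{equation}
The ratio $\phi*(\Delta1_{\I^c})/p_0$ is the conditional expectation of $(\Delta1_{\I^c}/g_0)(X)$ given $Y$, so its norm in $L^2(P_0)$ is at most $\chi_1$. If $\chi_1+\chi_2=O(n^{-1/2})$, it follows that $(\theta,f)\in\Nb$ and that the chi-squared divergence of $P_{\theta,f}$ from $P_0$ is at most $C(\chi_1+\chi_2)^2$. In particular,
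\begin{equation}\label{TV}
\chi_1+\chi_2=o(n^{-1/2})\quad\Longrightarrow\quad\|P^n_{\theta,f}-P_0^n\|\to0.
\end{equation}

\begin{lemma}\label{Heavy}
Assume (A), heavy tails and $\varepsilon\le n^{-1/2+o(1)}$. Fix $\eta\in(0,1/2)$, and let $\I=\{r_{\theta_0}\le(1-2\eta)t_n\}$. Then $u$ can be chosen so that (\ref{small}) holds and $\chi_2=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
We have $\I-\mu\subset[-z,z/\lambda]$ with $z=(1-\eta)d$, so Lemma \ref{Inside} applies to $v$. It gives $u$ with $\|u'\|_\infty\le Cn^{1/2-c}\varepsilon$. As $|f_0'|\ge n^{-o(1)}$ on $[1/2,CT]$, condition (\ref{small}) holds.

For any $w$ we have $\phi*R_\lambda w=R_\lambda(\phi_{1/\lambda}*w)$, and $1/\lambda>1$. Hence $\|e\|_\infty\le2\|\phi*(v-u)\|_\infty\le Cn^{-c}\varepsilon$. The measure $(1+R_\lambda)(v-u)$ is supported in $[-CT,CT]$ and has total variation at most $n^{1/2}\varepsilon$. For a large constant $C_1$, this gives $|e(y)|\le n^{1/2}\varepsilon\exp(-y^2/8)$ when $|y|\ge C_1T$. Use the first bound for $|y|\le C_1T$, where $p_0\ge n^{-o(1)}$, and the second bound elsewhere. We obtain $\chi_2\le n^{-c/2}\varepsilon=o(n^{-1/2})$.
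\end{proof}

\subsection*{Proofs}

\subsubsection*{Proof of Theorem \ref{Poly}}

In this proof $r=r_{\theta_0}(x)$, and $\kappa$ is evaluated at $\theta_0$. Define
\[
Q(dx)=\frac\nu2\,r^{-\nu-1}dx,\qquad s(x)=(\nu+1)\kappa(x)\,(1/r,-1)^\top.
\]
Direct integration gives
\begin{equation}\label{Vinv}
\int_{r>1}ss^\top dQ=\frac{(\nu+1)^2}{1-\gamma_0^2}\begin{pmatrix}\nu/(\nu+2)&-\nu/(\nu+1)\\-\nu/(\nu+1)&1\end{pmatrix}=V^{-1}.
\end{equation}
By (P), $f_0$ is regularly varying, $t_nf_0(t_n)/S_n\to\nu/2$ and $S_n=(\log n)^{-\nu/2+o(1)}$. Along any sequence in $\Nb$, the law of $X/t_n$, divided by $S_n$, therefore converges weakly to $Q$ on every set $\{|x|\ge c\}$. The same holds for $Y/t_n$, because $\Pr(|Z|>ct_n)=o(S_n)$ for all $c>0$.

\medskip
(i) Let $(\theta,f)$ run through a sequence in $\Nb$, and put $P=P_{\theta,f}$. The function $q$ in (\ref{q}) is bounded and vanishes to the right of $-(1+\eta)d$. By (\ref{Eh}) and Lemma \ref{Stability}(a), with probability tending to one,
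\begin{equation}\label{bias}
|\tilde\theta-\theta|\le n^{-1/2+o(1)},\qquad|Ph_\theta-P_{\tilde\theta,\tilde f}h_{\tilde\theta}|=\Bigl|\int q\,(\phi*w)\Bigr|\le n^{-1/2-c}.
\end{equation}

The step (\ref{onestep}) is equivariant under linear changes of parameter, so we may work with $\vartheta=(\mu/t_n,\gamma)$. Dots now denote derivatives with respect to $\vartheta$. The functions $(1+|x|)^j\Psi^{(j)}(x)$ are bounded. It follows that $h_\theta$ and its first two derivatives are bounded, uniformly in $n$ and in $\vartheta$ near $(0,\gamma_0)$. A Taylor expansion and (\ref{bias}) give
\begin{equation}\label{expand}
\hat\vartheta-\vartheta=-\bigl\{P\dot h_\theta+O_P(n^{-1/3})\bigr\}^{-1}\bigl\{(\Pn-P)h_\theta+O_P(n^{-1/2-c})\bigr\}.
\end{equation}

The function $h_\theta(t_nx)$ and its first derivative converge, uniformly in $x$ and in $\vartheta$ near $(0,\gamma_0)$, to
\[
H_\vartheta(x)=\Psi\{(\vartheta_1-x)/b_0\}-\lambda\Psi\{\lambda(x-\vartheta_1)/b_0\}
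\]
and its first derivative. On a fixed neighbourhood of $x=0$ they are $O(e^{-ct_n^2})=o(S_n)$. At $\vartheta=(0,\gamma_0)$ the limit is $H=-b_0(\nu+1)^{-1}\psi(r)s$. Consequently $Ph_\theta=O(S_n)$, and
\[
S_n^{-1}Ph_\theta h_\theta^\top\to\int HH^\top dQ,\qquad S_n^{-1}P\dot h_\theta\to\int\dot H\,dQ.
\]
A change of variable shows that $\int H_\vartheta(x)\,r_\vartheta(x)^{-\nu-1}dx=0$ for every $\vartheta$. Differentiating this identity, we get $\int\dot H\,dQ=-\int Hs^\top dQ$.

Let $A_j=\int\psi(r)^jss^\top dQ$ for $j=1,2$. Both matrices are positive definite. Since $h_\theta$ is bounded and $N_n\to\infty$, Lindeberg's theorem applies in (\ref{expand}). It gives $U_n\to N(0,V_\eta)$ with $V_\eta=A_1^{-1}A_2A_1^{-1}$. By (\ref{Vinv}), $A_j\to V^{-1}$ as $\eta\to0$, so $V_\eta\to V$.

\medskip
(ii) Part (i) shows that the limit superior of the minimax risk is at most $\E L(U)$. For the reverse inequality, fix $\eta\in(0,1/2)$. For $z\in\mathbb R^2$, let $\theta=\theta_0+N_n^{-1/2}(t_nz_1,z_2)$, and construct $f$ by Lemma \ref{Heavy}. By (\ref{score}) and (P),
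\[
\Delta(x)/g_0(x)=N_n^{-1/2}\{z^\top s(x/t_n)+o(1)\}\quad\text{uniformly on }\I^c.
\]
Since $\int_{\I^c}g_0=O(S_n)$, we have $\chi_1=O(n^{-1/2})$. Hence $(\theta,f)\in\Nb$, and (\ref{zeta}) gives $\zeta=1+o(n^{-1/2})$.

Let $s_\eta=s\,1(r>1-2\eta)$. This function is bounded, vanishes near zero, and is Lipschitz apart from two jumps. The weak convergence above implies that $\E_0|s_\eta(X/t_n)-s_\eta(Y/t_n)|^2=o(S_n)$. It now follows from (\ref{alt}) that
\[
\frac{p_{\theta,f}}{p_0}(Y)=1+N_n^{-1/2}z^\top\bigl\{s_\eta(Y/t_n)-\E_0s_\eta(Y/t_n)\bigr\}+o(n^{-1/2})\quad\text{in }L^2(P_0).
\]
The centring term could be inserted because it is $O(N_n^{-1/2}S_n)=o(n^{-1/2})$. The remainder necessarily has mean zero. Expanding the logarithm and applying Lindeberg's theorem, we see that the log likelihood ratio of the sample is
\[
z^\top G_n-\tfrac12z^\top J_\eta z+o_{P_0}(1),\qquad G_n\to N(0,J_\eta),\qquad J_\eta=\int s_\eta s_\eta^\top dQ.
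\]
These submodels are thus locally asymptotically normal, and $U_n$ is the error in estimating $z$. The H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for any estimators, the supremum over finite sets of values of $z$ of the limit inferior of the maximum risk is at least $\int L\,dN(0,J_\eta^{-1})$. Each such finite set lies in $\Nb$ for large $n$. Let $\eta\to0$ and use (\ref{Vinv}). \qed

\subsubsection*{Proof of Theorem \ref{Expo}}

The upper bounds follow from Lemma \ref{Stability}(b). For the lower bounds, let $\theta$ differ from $\theta_0$ by $\varepsilon$ in the coordinate to be estimated. If (\ref{small}) holds and $\chi_1+\chi_2=o(n^{-1/2})$, then (\ref{TV}) shows that every estimator has error greater than $\varepsilon/3$ with probability at least $1/2-o(1)$ at one of two points of $\Nb$. Hence $\varepsilon_n^*\ge\varepsilon/3$.

Under (E), both $f_0(r)$ and $|f_0'(r)|$ are of the form $e^{-\{1+o(1)\}\Lambda(r)}$. By the mean value theorem,
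\begin{equation}\label{tail}
\int_{r_{\theta_0}>t}\Delta^2/g_0\le\varepsilon^2e^{-\{1-o(1)\}\Lambda(t)}\qquad\text{as }t\to\infty\text{ and }\varepsilon\to0.
\end{equation}

(i) Take $\varepsilon=n^{-1/2}\exp[\Lambda\{(1-3\eta)t_n\}/2]$ with $\eta<1/3$, and apply Lemma \ref{Heavy}. By (\ref{tail}), $\chi_1=o(n^{-1/2})$. The result follows because $\eta$ is arbitrary.

\medskip
For the other two cases we choose $u$ by matching moments. Write $m_k(v)=\int x^kv(dx)$. Suppose that $z\ge1$ and $|m_k(v)|\le C\varepsilon z^k$ for $0\le k\le K$, where $K\ge1$. Then there is a $C^1$ function $u$, supported in $[z,2z]$, such that
\begin{equation}\label{match}
m_k(u)=m_k(v)\quad(0\le k\le K),\qquad\|u\|+\|u'\|_\infty\le\varepsilon C^K.
\end{equation}
Indeed, by scaling we may take $z=1$. Let $\pi_k$ be the orthonormal polynomials for the weight $\varpi(x)=(x-1)^2(2-x)^2$ on $[1,2]$. These are shifted Jacobi polynomials, and the absolute values of the coefficients of $\pi_k$ sum to at most $C^{k+1}$. The function $u=\varpi\sum_{k\le K}\pi_k\int\pi_k\,dv$ on $[1,2]$ has the stated properties.

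Since $g_0$ gives mass at least $c$ to each of $[\mu-1,\mu]$ and $[\mu,\mu+1]$, we have $p_0\ge c\,\phi(\cdot-\mu)$. For a signed measure $w$ with $\int e^{x^2/2}d|w|<\infty$, the Hermite expansion gives $\int(\phi*w)^2/\phi=\sum_km_k(w)^2/k!$. This integrability holds for $w=(1+R_\lambda)(v-u)$ in both cases below. As $|m_k(R_\lambda w)|\le|m_k(w)|$, we obtain
\begin{equation}\label{chi2}
\chi_2^2\le C\sum_{k>K}m_k(v-u)^2/k!.
\end{equation}

(ii) Let $K=\lceil\beta\log n\rceil$, $z=\beta_1\sqrt K$ and $\I=\mu+[-\lambda z,z]$. Then $v$ is supported in $[-z,z]$, so (\ref{match}) applies, and $|m_k(v-u)|\le\varepsilon C^K(2z)^k$. For a small constant $\beta_1$, (\ref{chi2}) and the inequality $k!\ge(k/3)^k$ give $\chi_2^2\le\varepsilon^22^{-K}$. Together with (\ref{tail}), this yields $\chi_1+\chi_2\le\varepsilon e^{-c_3K}$, where $c_3>0$ does not depend on $\beta$. Take $\varepsilon=n^{-1/2}e^{c_3K/2}$. The left side of (\ref{small}) is at most $\varepsilon e^{CK}$, which is below $n^{-1/4}$ if $\beta$ is small. This proves the lower bound with some $c_2<1/2$.

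\medskip
(iii) Take $\I=\mathbb R$, so that $\chi_1=0$. By (E), the $k$th absolute moments of $\Delta(\mu+\cdot)$, and hence of $v$, are at most $\varepsilon(Ck^{1/\alpha})^k$ for $k\ge1$. Apply (\ref{match}) with $z=CK^{1/\alpha}$. Both $\|u\|$ and the left side of (\ref{small}) are at most $\varepsilon e^{C_2K}$, for a constant $C_2$. Take $\varepsilon=e^{-2C_2K}$. Then $|m_k(v-u)|\le(Ck^{1/\alpha})^k$ for $k>K$, and
\[
\chi_2^2\le\sum_{k>K}(Ck^{2/\alpha-1})^k.
\]
This is at most $n^{-2}$ when $K=\lceil C_3\log n/\log\log n\rceil$ and $C_3$ is large. With this choice (\ref{small}) also holds. \qed

\subsubsection*{Proof of Corollary \ref{Bayes}}

(i) Under (E), use the alternatives in the proof of Theorem \ref{Expo}. Under (P), apply Lemma \ref{Heavy} with $\theta_n=(\mu_0,\gamma_0+n^{-1/2}S_n^{-1/4})$. As in the proof of Theorem \ref{Poly}(ii), $\chi_1=O(n^{-1/2}S_n^{1/4})$, and (\ref{TV}) applies. The endpoints of the credible interval are $\gamma_0+O_P(n^{-1/2})$ under $P_0^n$. The same is then true under $P^n_{\theta_n,f_n}$, so the interval misses $\gamma_n$ with probability tending to one.

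(ii) For distributions with densities $p$ and $q$, we have $\rho\le3\|\sqrt p-\sqrt q\|_2$. The result follows from Lemma \ref{Stability}(b), with $A$ increased if necessary. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arnold, B. C. and Groeneveld, R. A. (1995). Measuring skewness with respect to the mode. \emph{The American Statistician} 49, 34--38.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 309--340.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

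Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association} 83, 1184--1186.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

Dym, H. and McKean, H. P. (1976). \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.

Fern\'andez, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. \emph{Journal of the American Statistical Association} 93, 359--371.

Garnett, J. B. (1981). \emph{Bounded Analytic Functions}. Academic Press.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statistics and Probability Letters} 68, 39--49.

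Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. \emph{Bernoulli} 18, 747--763.

Jones, M. C. (2014). Generating distributions by transformation of scale. \emph{Statistica Sinica} 24, 749--771.

Jones, M. C. and Anaya-Izquierdo, K. (2011). On parameter orthogonality in symmetric and skew models. \emph{Journal of Statistical Planning and Inference} 141, 758--770.

Jones, M. C. and Pewsey, A. (2009). Sinh-arcsinh distributions. \emph{Biometrika} 96, 761--780.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Lee, K. J. and Thompson, S. G. (2008). Flexible parametric models for random-effects distributions. \emph{Statistics in Medicine} 27, 418--434.

Mudholkar, G. S. and Hutson, A. D. (2000). The epsilon-skew-normal distribution for analyzing near-normal data. \emph{Journal of Statistical Planning and Inference} 83, 291--309.

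Rubio, F. J. and Steel, M. F. J. (2015). Bayesian modelling of skewness and kurtosis with two-piece scale and shape distributions. \emph{Electronic Journal of Statistics} 9, 1884--1912. arXiv:1406.7674.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics} 3, 267--284.

Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. \emph{Annals of Statistics} 29, 66--93.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\endgroup
\end{document}
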